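\documentclass[pra,onecolumn,nofootinbib]{revtex4-2}
\setcitestyle{authoryear,round}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,physics}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\D}{\mathscr{D}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tm}{t_{\max}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Black Box Learning of Commuting Hamiltonians: With Product Experiments,\\
the Heisenberg Limit Has a Cost Exponential in the Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider learning all coefficients of a Hamiltonian with known, commuting Pauli terms to error $\epsilon$. Each experiment consists of a product input state, one uninterrupted time evolution, and a measurement in a product basis. Gu, Cincio and Coles found that commutativity improves their shot-noise-limited protocol only by a constant factor. We show that, in the worst case, no protocol improves the $\epsilon^{-2}$ scaling by more than logarithmic factors until $\epsilon$ is exponentially small in the interaction degree $\D$. For large $\D$, learning takes $\widetilde\Omega(\D/\epsilon^2)$ queries if $\epsilon\ge 2^{-c\D}$, and $2^{\Omega(\D)}\log(1/\epsilon)$ queries otherwise. These bounds hold for adaptive protocols with evolution times up to any $\tm$, on systems of $\poly(\D/\epsilon)\log(2\tm)$ qubits. Conversely, $\min\{\D^2/\epsilon^2,\,2^{O(\D)}\log(1/\epsilon)\}$ queries suffice, up to a factor logarithmic in the number of terms and in $\log(1/\epsilon)$. The hard Hamiltonians become exponentially easier if a constant-depth Clifford circuit is allowed in state preparation and measurement. A separation that is exponential in $\log(1/\epsilon)$ persists for terms of bounded weight.
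\end{abstract}

\maketitle

\section{Introduction}

The frequency of a single spin can be found to error $\epsilon$ with roughly $\log(1/\epsilon)$ experiments and total evolution time $1/\epsilon$. This is the Heisenberg limit. One reaches it by repeatedly doubling the evolution time, so that each round of measurements reads off another digit. Protocols that learn a many-body Hamiltonian from short-time derivatives are instead limited by shot noise, and use about $\epsilon^{-2}$ experiments.

Hamiltonians with commuting Pauli terms, such as Ising models and stabilizer Hamiltonians, are natural candidates for the doubling strategy. Their eigenvectors are known, and their eigenvalues are linear in the unknown coefficients. The support of a local observable never grows past the terms that it first touches. Such systems do not thermalize.

In this work, we ask how much of this advantage is available in the black box model of \citet{gu2022}. There, the learner prepares a product state, lets it evolve, and measures single qubits. Those authors analyzed the commuting case separately. They proved a much stronger bound on iterated commutators for it, yet the query count of their protocol fell only by a constant factor. They left open what more could be gained from stronger assumptions on the Hamiltonian or from a richer interface.

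We find that the answer depends on how $\log(1/\epsilon)$ compares with the degree $\D$ of the interaction graph. For $\epsilon$ below $2^{-\Theta(\D)}$, doubling works and the query complexity is nearly logarithmic in $1/\epsilon$. Our main result is that above this threshold every protocol is limited by shot noise, up to logarithmic factors. We construct commuting Hamiltonians for which a long-time experiment returns almost pure noise, whichever product state and product basis are used.

\section{Preliminaries}

We begin with the task and the access model. Logarithms are natural, $\norm{\cdot}$ is the Euclidean or spectral norm, and $\tau=2^{-n}\Tr$.

\begin{definition}[Commuting Hamiltonian learning]
Let $P_1,\ldots,P_r$ be known, distinct, pairwise commuting, non-identity Pauli operators on $n$ qubits, and let
\begin{equation}
H(\theta)=\sum_{a=1}^r\theta_aP_a,\qquad \theta\in[-1,1]^r .
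\end{equation}
A protocol learns to error $\epsilon\le1/4$ with failure probability $\delta\le 1/3$ if, for every $\theta$, its output obeys $\|\hat\theta-\theta\|_\infty\le\epsilon$ with probability at least $1-\delta$. All lower bounds are for $\delta=1/3$.
\end{definition}

\citet{gu2022} ask for error $\epsilon\norm{\theta}_\infty$. This is a stronger demand, so our lower bounds apply to it.

\begin{definition}[Degree and weight]
The interaction graph joins two terms when their supports intersect. We write $\D\geq 1$ for a bound on its maximum degree. The weight of a term is the size of its support.
\end{definition}

\begin{definition}[Product protocol]\label{def:protocol}
A query specifies a product state $\ket\psi$, a time $t\ge0$, and an orthonormal basis for each qubit. It returns an element $\ket y$ of the product basis with probability
\begin{equation}
p_\theta(y)=\big|\langle y|e^{-iH(\theta)t}|\psi\rangle\big|^2 .
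\end{equation}
A product protocol makes a bounded number of queries. Each may depend on private randomness and on all earlier outcomes, and classical computation is unlimited. Query complexity and total evolution time are worst-case quantities. A Pauli protocol uses only Pauli eigenstates and Pauli bases.
\end{definition}

Separable mixed inputs are covered by the private randomness. Definition~\ref{def:protocol} therefore contains the time evolution model of \citet{gu2022}, and also allows arbitrary single-qubit states and bases.

\section{Prior work and our contribution}

Short-time protocols learn Hamiltonians of bounded degree with about $\epsilon^{-2}\log r$ queries \citep{haah2021,franca2022}. The bound of \citet{gu2022} is $\widetilde O(\D^4\epsilon^{-2}\log r)$. More recently, \citet{zhou2026} gave a Pauli protocol with $\widetilde O(\norm{H}^2/\epsilon^2)$ queries for Hamiltonians with unknown terms, and showed that its total evolution time is optimal for that class. The Heisenberg limit is attainable if one can act during the evolution, with interleaved gates \citep{huang2023,bakshi2024} or added fields \citep{dutkiewicz2023,brahmachari2026}.

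The closest lower bounds are those of \citet{dutkiewicz2023}. They rule out the Heisenberg limit without control in two situations: when some change of parameters preserves the spectrum, and when the system obeys the eigenstate thermalization hypothesis. The second result assumes times subexponential in $n$. \citet{gong2026} give an explicit nearest-neighbor family with such a bound. All these bounds allow arbitrary input states and measurements, so they reflect a limitation of the dynamics. A commuting family has no such limitation (Theorem~\ref{thm:upper}), and a lower bound for it has to exploit the product form of the experiments.

Restrictions on entanglement are known to be costly for other tasks. Pauli channel estimation is exponentially harder without an ancilla \citep{chen2022}, and some pure states cannot be certified efficiently in nonadaptive product bases \citep{gupta2025}. Our construction uses the observation of \citet{gross2009} and \citet{bremner2009} that local measurements of a state far from all product states look like coin flips. It also uses the two-replica transfer matrix from the study of anticoncentration \citep{dalzell2022,lami2025}. Those calculations average over the circuit for a fixed input and basis. That is not enough here, because a learner can estimate $\theta$ coarsely and then tailor its experiments to the estimate. We need one event for $\theta$ on which anticoncentration holds for all product experiments at once.

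Our main result (Theorem~\ref{thm:main}) is that, for large $\D$, there are commuting Hamiltonians on which product protocols need
\begin{equation}
\Omega\qty(\frac{\D}{\epsilon^2\log^2(\D/\epsilon)})\ \text{ queries if }\epsilon\ge2^{-c\D},
\qquad
2^{c\D/2}\log(1/\epsilon)\ \text{ queries if }\epsilon<2^{-c\D}.
\end{equation}
Evolution times are capped, but for fixed $\D$ and $\epsilon$ the cap may be exponential in $n$. Theorem~\ref{thm:upper} gives upper bounds of the same form, using known tools. It also shows that a constant-depth circuit at preparation and readout reduces the cost of our hard instances to about $\poly(\D)\log(1/\epsilon)$. Theorem~\ref{thm:weight} gives a version for terms of bounded weight. To our knowledge, these are the first lower bounds beyond the Heisenberg limit for learning a commuting Hamiltonian with known terms from its noiseless dynamics.

\section{Methods}

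\subsection{Outline of our approach}

The lower bound counts information. It has four steps.
\begin{enumerate}
\item \textbf{Hide the eigenbasis.} We take a classical spin model on a ring of $L$ blocks, each of dimension $q=2^b$, with $J$ terms between neighboring blocks. We write it in a basis of graph states that have small overlap with every product state.
\item \textbf{Bound long queries.} After a time $t_0\sim\sqrt{b/J}$, the phases coupling two blocks have the low moments of independent random phases. We deduce that a query reveals only $O(q^{-\gamma})$ nats per block, for a constant $\gamma>0$. This covers the entire outcome string, including correlations around the ring.
\item \textbf{Bound short queries.} We tell the learner each coefficient to error $O(\epsilon)$. A query of duration at most $t_0$ then reveals only $O(b^2\epsilon^2+1/q)$ nats per block.
\item \textbf{Compare with what is needed.} Reaching error $\epsilon$ takes $\Omega(J)$ further nats per block. We choose $q^{-\gamma}\le\epsilon^2$. Step 2 requires $b\lesssim J\sim\D$, and this is the origin of the threshold.
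\end{enumerate}

\subsection{What Commutativity Allows}

We first record the upper bounds against which the lower bounds should be read.

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $\mathcal L=\log(r\log(1/\epsilon)/\delta)$. A commuting Hamiltonian of degree $\D$ can be learned by Pauli protocols with evolution times $O(1/\epsilon)$ at each of the following costs.
\begin{enumerate}
\item[(a)] $O(\D^2\epsilon^{-2}\log(r/\delta))$ queries.
\item[(b)] $2^{O(\D)}\mathcal L\log(1/\epsilon)$ queries and total evolution time $2^{O(\D)}\mathcal L/\epsilon$.
\item[(c)] If all terms are diagonal in the computational basis, $\poly(\D)\,\mathcal L\log(1/\epsilon)$ queries and total evolution time $\poly(\D)\,\mathcal L/\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\subsection{Constructing the Hard Hamiltonians}

Fix $\gamma=10^{-3}$.

\begin{lemma}[Flat graph states]\label{lem:flat}
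For all sufficiently large $b_0$, there is a graph state $\ket G$ on $b_0$ qubits with $|\langle\phi|G\rangle|^2\le 2^{(\gamma-1)b_0}$ for every product state $\ket\phi$.
\end{lemma}
\begin{proof}
Sharper estimates are known for random graph states \citep{ghosh2024}. A short proof of this one is in Appendix~\ref{app:construction}.
\end{proof}

We fix such a state with $b_0\ge1/\gamma$, and the absolute constants
\begin{equation}\label{eq:constants}
q_0=2^{b_0},\qquad C_0=2q_0^4,\qquad m=32(2C_0+5),\qquad \ell=8m .
\end{equation}
A \emph{cell} consists of $b_0$ qubits. A \emph{block} consists of $b/b_0$ cells and has dimension $q=2^b$. Throughout, $b$ is a multiple of $b_0$ that exceeds a sufficiently large absolute constant.

Let $K_1,\ldots,K_b$ be the standard stabilizer generators of the graph state $\ket{G}^{\otimes b/b_0}$. For $z,g\in\F^b$, set
\begin{equation}
\ket{\bar z}=Z^z\ket G^{\otimes b/b_0},\qquad S_g=\prod_iK_i^{g_i},\qquad\text{so that}\quad S_g\ket{\bar z}=(-1)^{g\cdot z}\ket{\bar z}.
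\end{equation}
The states $\ket{\bar z}$ form an orthonormal basis. On each cell they all satisfy the bound of Lemma~\ref{lem:flat}, because $Z^z$ preserves product states. For $g=(g',g'')\in\F^{2b}$, we write $S_g=S_{g'}\otimes S_{g''}$, an operator on two blocks.

\begin{definition}[Ring Hamiltonian]\label{def:ring}
Let $\Gamma\subseteq(\F^b\setminus\{0\})^2$ have $J\le q$ elements. On a ring of $L\ge3$ blocks, define
\begin{equation}
H(\theta)=\sum_{x\in\mathbb Z_L}\sum_{g\in\Gamma}\theta_{x,g}\,S_g^{(x,x+1)} .
\end{equation}
We call the pair of blocks $(x,x+1)$ \emph{link} $x$.
\end{definition}

Up to known signs, which we absorb into $\theta$, the $r=JL$ terms are distinct commuting Pauli operators. The degree is less than $3J$. The circuit $\mathcal C:\ket z\mapsto\ket{\bar z}$ consists of Hadamard gates and controlled-$Z$ gates within cells. It has constant depth, and $\mathcal C^\dagger H\mathcal C$ is diagonal with degree less than $3J$. A learner who may apply $\mathcal C$ after preparation and $\mathcal C^\dagger$ before measurement can therefore use Theorem~\ref{thm:upper}(c).

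We need two properties of $\Gamma$, one for long times and one for short times.

\begin{definition}[Admissible term set]\label{def:adm}
Let $0<t_0\le1$. The set $\Gamma$ is $(t_0,\kappa)$-admissible if the following hold.
\begin{enumerate}
\item[(A)] If $F(g)=\sum_{j=1}^{\ell}\pm(-1)^{g\cdot\xi_j}$, with any signs and any $\xi_j\in\F^{2b}$, is not identically zero on $\F^{2b}$, then
\begin{equation}
\sum_{g\in\Gamma}\min\{1,t_0^2F(g)^2\}\ge6\ell b .
\end{equation}
\item[(B)] For every product state $\ket\psi$ of $2b$ qubits and every $h\in\mathbb R^\Gamma$, we have $\big\|\sum_gh_gS_g\ket\psi\big\|^2\le\kappa\norm h^2$.
\end{enumerate}
\end{definition}

\begin{lemma}[Existence of term sets]\label{lem:terms}
There is an absolute constant $C_1$ such that the following hold.
\begin{enumerate}
\item[(i)] If $C_1\log J\le b\le J/(48\ell^3)$, there is a $(t_0,3)$-admissible set of size $J$ with $t_0^2=48\ell b/J$.
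\item[(ii)] The set of all $g\in(\F^b\setminus\{0\})^2$ of Hamming weight at most $5\ell$ has size $J\le(2b+1)^{5\ell}$ and is $(1,J)$-admissible.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:construction}.
\end{proof}

\subsection{Bounding the Information in One Query}

In this subsection, $H$ is a ring Hamiltonian with a $(t_0,\kappa)$-admissible term set, and $\theta$ is uniform on $[-1,1]^r$. We fix $\tm\ge1$ and assume
\begin{equation}\label{eq:L}
L\ge q^2\log(2\tm).
\end{equation}
The following theorem is the core of the argument. Note that the supremum lies inside the expectation.

\begin{theorem}[Long queries]\label{thm:long}
To each product state and product basis one can assign a distribution $\mu$ on outcomes, independent of $\theta$ and $t$, such that
\begin{equation}
\E_\theta\Big[\sup\KL(p_\theta\,\|\,\mu)\Big]\le4q^{-\gamma}L .
\end{equation}
The supremum is over all product states, all product bases, and all $t\in[t_0,\tm]$.
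\end{theorem}
\begin{proof}
See Appendix~\ref{app:long}.
\end{proof}

\begin{lemma}[Short queries]\label{lem:short}
Let $\theta$ instead have any distribution supported in an axis-parallel cube of side $\sigma$. The outcome $y$ of a query with $t\le t_0$ satisfies
\begin{equation}
I(\theta;y)\le\frac t{t_0}\,L\qty(\frac2q+2b\kappa Jt_0^2\sigma^2).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:short}.
\end{proof}

\begin{lemma}[Information balance]\label{lem:balance}
Suppose that a product protocol learns $H$ to error $\epsilon$ using times $t_1,t_2,\ldots\le\tm$. Let $W$ be the worst-case value of $\sum_i\min\{1,t_i/t_0\}$. For every $\sigma\ge4\epsilon$ such that $2/\sigma$ is an integer,
\begin{equation}\label{eq:balance}
W\ge\frac{J\log(\sigma/2\epsilon)}{10q^{-\gamma}+4b\kappa Jt_0^2\sigma^2}.
\end{equation}
The query complexity is at least $W$, and the total evolution time is at least $t_0W$.
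\end{lemma}
\begin{proof}
See Appendix~\ref{app:short}.
\end{proof}

\subsection{Lower Bounds for Hamiltonian Learning}

\begin{theorem}[Lower bound for commuting Hamiltonians]\label{thm:main}
There are absolute constants $c,C,\D_0>0$ with the following property. Let $\D\ge\D_0$, $0<\epsilon\le1/4$, $\tm\ge1$, and
\begin{equation}
n\ge\min\{\D/\epsilon,\,2^\D\}^C\log(2\tm).
\end{equation}
Then there is a list of commuting terms on $n$ qubits, of degree at most $\D$ and weight $O(\log(\D/\epsilon))$, such that every product protocol that learns to error $\epsilon$ with times at most $\tm$ obeys the following.
\begin{enumerate}
\item[(a)] If $\epsilon\ge2^{-c\D}$, its query complexity and total evolution time are, respectively,
\begin{equation}
\Omega\qty(\frac{\D}{\epsilon^2\log^2(\D/\epsilon)})\qquad\text{and}\qquad\Omega\qty(\frac{\sqrt\D}{\epsilon^2\log^{3/2}(\D/\epsilon)}).
\end{equation}
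\item[(b)] If $\epsilon<2^{-c\D}$, its query complexity is at least $2^{c\D/2}\log(1/\epsilon)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $J=\lfloor\D/3\rfloor$, and let $b$ be the least multiple of $b_0$ above $C_2\log(\D/\epsilon)$. Take the constant $C_2$ large enough that $b\ge C_1\log J$ and $q^{-\gamma}\le\epsilon^2$. For $c$ small and $\D_0$ large, $\epsilon\ge2^{-c\D}$ implies $b\le J/(48\ell^3)$. Take $\Gamma$ from Lemma~\ref{lem:terms}(i) and $L=\lceil q^2\log(2\tm)\rceil$. The terms have weight at most $2b$. For $C$ large we have $bL\le n$, and we leave the remaining qubits idle.

Apply Lemma~\ref{lem:balance} with $\sigma$ a power of two in $[4\epsilon,8\epsilon]$. Since $\kappa Jt_0^2=O(b)$, it gives $W=\Omega(J/b^2\epsilon^2)$ and $t_0W=\Omega(\sqrt J/b^{3/2}\epsilon^2)$.

(b) Use the Hamiltonian that part (a) constructs for $\epsilon_1=2^{-c\D}$. We may assume $\epsilon_1\le1/16$. Let $\sigma$ be a power of two in $[\sqrt\epsilon,2\sqrt\epsilon]$. Then $\sigma\ge4\epsilon$ and $\log(\sigma/2\epsilon)\ge\frac14\log(1/\epsilon)$. The denominator in \eqref{eq:balance} is $O(\D^2\epsilon_1)$. Hence $W=\Omega(2^{c\D}\D^{-1}\log(1/\epsilon))$, which proves the claim for large $\D_0$.
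\end{proof}

The next statement needs no cap on the evolution time.

\begin{corollary}[Cost of the Heisenberg limit]
Suppose that product protocols learn all commuting Hamiltonians of degree $\D$ in total evolution time $K(\D)\,\epsilon^{-1}\log^{s}(n/\epsilon)$, for a fixed exponent $s$. Then $K(\D)=2^{\Omega(\D)}$. Conversely, $K(\D)=2^{O(\D)}$ is attainable with $s=1$.
\end{corollary}
\begin{proof}
Take $\epsilon=2^{-c\D}$, $\tm=\epsilon^{-2}$ and $n=2^{O(\D)}$ in Theorem~\ref{thm:main}(a). Either some query exceeds $\tm$ or the theorem applies. In both cases the total time is at least $\epsilon^{-2}/\poly(\D)$. Since $\log(n/\epsilon)=O(\D)$, we get $K(\D)\ge2^{c\D}/\poly(\D)$. The converse is Theorem~\ref{thm:upper}(b), with $r\le n(\D+1)$.
\end{proof}

High-weight terms are not essential to the obstruction.

\begin{theorem}[Separation at bounded weight]\label{thm:weight}
There are absolute constants $w$ and $C$ such that, for all sufficiently small $\epsilon$, all $\tm\ge1$ and all $n\ge\epsilon^{-C}\log(2\tm)$, there is a list of commuting terms on $n$ qubits, of weight at most $w$ and degree $\polylog(1/\epsilon)$, with the following properties.
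\begin{enumerate}
\item[(a)] Every product protocol that learns to error $\epsilon$ with times at most $\tm$ has query complexity and total evolution time at least $\epsilon^{-2}/\polylog(1/\epsilon)$.
\item[(b)] With a fixed constant-depth Clifford circuit after preparation and its inverse before measurement, $\polylog(n/\epsilon)$ queries and total evolution time $\epsilon^{-1}\polylog(n/\epsilon)$ suffice.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $b=\Theta(\log(1/\epsilon))$ with $q^{-\gamma}\le\epsilon^2$, and take $\Gamma$ from Lemma~\ref{lem:terms}(ii). Each term touches at most $5\ell$ cells, so we may set $w=5\ell b_0$. Also $J=\polylog(1/\epsilon)$. With $L$ and $\sigma$ chosen as for Theorem~\ref{thm:main}(a), Lemma~\ref{lem:balance} gives $W=\Omega(1/bJ\epsilon^2)$. As $t_0=1$, this proves (a). Part (b) is Theorem~\ref{thm:upper}(c) applied to $\mathcal C^\dagger H\mathcal C$.
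\end{proof}

\section{Discussion}

For fixed $\D$ and $\epsilon\to0$, Theorem~\ref{thm:upper}(b) improves exponentially on the query complexity of \citet{gu2022} in the commuting case. Theorem~\ref{thm:main} shows that such an improvement cannot keep their polynomial dependence on the degree. Indeed, taking $\epsilon=2^{-c\D}$ rules out a query complexity of $\poly(\D,\log n)\,\epsilon^{-2+\alpha}$ for every fixed $\alpha>0$, even with evolution times up to $\exp(\poly(\D/\epsilon))$.

The bounds do not match in every parameter. In the shot noise regime they leave a factor of about $\D$ undetermined. The constant in the exponent of $2^{\Theta(\D)}$ is not determined, and the lower bounds do not capture the factor $\log r$. The constants in \eqref{eq:constants} are very large, so the results are asymptotic and say nothing about models of small degree.

The proof relies on three features of the problem. First, the learner must recover all coefficients. Second, the basis for a shot is chosen before that shot is measured. Third, the query bounds cap the evolution time, at a value exponential in $n$, which prevents recurrences on many links at once.

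\section{Conclusions}

We have located the precision at which commutativity begins to help black box Hamiltonian learning with product experiments. Up to logarithmic factors, and with the cap on times stated above, the worst-case query complexity is $\D^{\Theta(1)}/\epsilon^2$ down to $\epsilon=2^{-\Theta(\D)}$ and $2^{\Theta(\D)}\log(1/\epsilon)$ beyond. The dynamics of our examples carries enough information for Heisenberg-limited learning at a cost polynomial in $\D$. Entangling operations on groups of constant size recover it, while product experiments cannot.

Two questions seem natural. One is whether feed-forward within a shot, where the basis of each qubit depends on the outcomes of others, removes the exponential cost. The other is whether the separation already occurs for terms of small weight, such as three or four.

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

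We use three standard facts.

First, prepare a uniformly random element of a product Pauli basis, evolve, and measure in a product Pauli basis. Let $Q$ and $R$ be Pauli operators that are diagonal in the input and output bases, respectively. The input eigenvalue of $Q$ times the measured value of $R$ has mean $\tau(R(t)Q)$, where $R(t)=e^{iHt}Re^{-iHt}$.

Second, let $H_R$ be the part of $H$ that anticommutes with $R$. Commutativity gives $R(t)=e^{2itH_R}R$. If $R$ anticommutes with $P_a$ and $\supp R\subseteq\supp P_a$, then $H_R$ has at most $\Lambda=\D+1$ terms, and $\tau(P_aH_R)=\theta_a$.

Third, we use robust phase estimation \citep{kimmel2015}. Suppose that $|\lambda|\le\Lambda$ and that $e^{2it\lambda}$ is known to error $1/2$ at the times $t=2^j/2\Lambda$, $j=0,1,\ldots$. Each phase is then known modulo $2\pi$ to error $\pi/6$, and each estimate selects the correct branch for the next. This determines $\lambda$ to error $\epsilon$ from $O(\log(\Lambda/\epsilon))$ times whose sum is $O(1/\epsilon)$.

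\medskip\noindent\textbf{Part (a).}
This is a local version of the estimator of \citet{zhou2026}. On each qubit, choose a uniformly random ordered pair of distinct Paulis as input and output bases. Every term then factors as $P_a\propto R_aQ_a$, with $Q_a$ diagonal in the input basis, $R_a$ diagonal in the output basis, and both supported in $\supp P_a$. The factors anticommute with probability $\pi_a=(1-3^{-|\supp P_a|})/2\ge1/3$. In that case $R_aQ_a=\pm iP_a$. Since $\tau(R_a(t)Q_a)$ is real, it equals $\mp\tau(P_a\sin 2tH_{R_a})$.

For $|\lambda|\le\Lambda$, the Fourier series of the triangle wave gives
\begin{equation}
\lambda=\Lambda\sum_{j\ge0}(-1)^jp_j\sin(2s_j\lambda),\qquad p_j=\frac8{\pi^2(2j+1)^2},\qquad s_j=\frac{(2j+1)\pi}{4\Lambda}.
\end{equation}
Draw $j$ with probability $p_j$ and evolve for time $s_j$. For each $a$ whose factors anticommute, multiply the observed product of signs by $\mp(-1)^j\Lambda/\pi_a$. For the other $a$, record zero. This gives an unbiased estimator of every $\theta_a$, bounded by $3\Lambda$. Recording zero without a query when $j>\Lambda/\epsilon$ adds a bias of at most $\epsilon/2$. Hoeffding's inequality and a union bound prove (a).

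\medskip\noindent\textbf{Part (b).}
Fix $a$ and a single-qubit Pauli $R$ that anticommutes with $P_a$. A maximal independent subset of the terms of $H_R$ generates a stabilizer group $\mathcal S$ of size $2^d$, with $d\le\Lambda$. For each character $\chi$ of $\mathcal S$, the projector $2^{-d}\sum_S\chi(S)S$ has normalized trace $2^{-d}$, and $H_R$ acts on its range as a scalar $\lambda_\chi$. Therefore
\begin{equation}
e^{2it\lambda_\chi}=\sum_{S\in\mathcal S}\chi(S)\,\tau\big(R(t)\,RS\big).
\end{equation}
Each $RS$ is a known phase times a Pauli operator. Estimating every summand to error $2^{-d-1}$ takes $2^{O(\D)}\mathcal L$ queries per time, including the union bound over all estimates. Phase estimation gives each $\lambda_\chi$ to error $\epsilon$. Finally, $\theta_a=\tau(P_aH_R)$ is an average of the $\lambda_\chi$ with known signs.

These experiments specify bases only on the supports of $P_a$ and its neighbors. Terms at distance at least four in the interaction graph can thus share queries. A greedy coloring splits the terms into at most $(\D+1)^3$ such classes.

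\medskip\noindent\textbf{Part (c).}
Fix $a$ and a qubit $i\in\supp P_a$. Prepare $\ket+$ on $i$ and a basis state $\ket z$ elsewhere. Then $\langle X_i\rangle+i\langle Y_i\rangle=e^{2it\lambda(z)}$, where $\lambda(z)=\sum_{a'}\theta_{a'}\chi_{a'}(z)$. The sum runs over the $d\le\Lambda$ terms acting on $i$, and the $\chi_{a'}$ are distinct characters.

Choose strings $z_1,\ldots,z_d$ that maximize the absolute determinant of $(\chi_{a'}(z_j))$. By Cramer's rule, every $\lambda(z)$ is a known combination of the $\lambda(z_j)$ with coefficients in $[-1,1]$. So is $\theta_a=\E_z[\chi_a(z)\lambda(z)]$. It suffices to find each $\lambda(z_j)$ to error $\epsilon/d$. Phase estimation up to time $O(1/\epsilon)$ does so if the last phase is measured to error $O(1/d)$, which takes $\poly(\D)\mathcal L$ queries. The coloring from (b) completes the proof. \qed

\section{Proofs of Lemmas \ref{lem:flat} and \ref{lem:terms}}\label{app:construction}

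\begin{proof}[Proof of Lemma~\ref{lem:flat}]
We use the familiar link between moments of stabilizer states and self-dual codes \citep{gross2021}. Let $Q(x)=\sum_{i\le j}Q_{ij}x_ix_j$ have independent uniform coefficients in $\F$. For a product unit vector $\phi=\bigotimes_i\phi_i$, let $f(\phi)=\sum_x(-1)^{Q(x)}\phi(x)$.

Expand $\E|f(\phi)|^{2p}$ as a sum over strings $x^1,\ldots,x^{2p}$, and set $v_i=(x_i^1,\ldots,x_i^{2p})$. A summand survives the average only if $v_i\cdot v_j=0$ for all $i\le j$. The $v_i$ then lie in a common self-dual code $V\subset\F^{2p}$. There are at most $2^{2p^2}$ such codes. The complement of an information set of $V$ is again an information set, so the Cauchy--Schwarz inequality gives $\sum_{v\in V}\prod_{j=1}^{2p}|\phi_i(v(j))|\le1$ for each $i$. Hence $\E|f(\phi)|^{2p}\le2^{2p^2}$.

Choose $N_\gamma$ unit vectors in $\mathbb C^2$ whose convex hull contains the ball of radius $2^{-\gamma/4}$. The probability that $|f|>2^{\gamma b_0/4}$ on some product of these vectors is at most $N_\gamma^{b_0}2^{2p^2-p\gamma b_0/2}$. This is less than one if $p\gamma/2\ge1+\log_2N_\gamma$ and $b_0>2p^2$. For some $Q$, multilinearity therefore gives $|f(\phi)|\le2^{\gamma b_0/2}$ on all product states. The state with amplitudes $2^{-b_0/2}(-1)^{Q(x)}$ is a graph state up to single-qubit $Z$ gates.
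\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:terms}(i)]
Draw $g_1,\ldots,g_J$ independently and uniformly from $\F^{2b}$. The hypotheses make $J$ large, and give $q\ge J^2$ if $C_1$ is large. The $g_j$ are distinct and have nonzero halves except with probability $J^2/q^2+2J/q\le3/J$.

For (A), fix a nonzero $F$. Its Fourier coefficients are integers, so $\E_gF(g)^2\ge1$. Since $|F|\le\ell$ and $t_0\le1/\ell$, the variables $t_0^2F(g_j)^2$ lie in $[0,1]$. Their sum has mean at least $48\ell b$. By the Chernoff bound, it is below $24\ell b$ with probability at most $e^{-6\ell b}$. There are at most $(2q^2)^\ell\le e^{3\ell b}$ functions $F$, so (A) fails with probability at most $e^{-3\ell b}$.

For (B), say that two Pauli operators \emph{conflict} at a qubit if they act there by different non-identity Paulis. If $S$ and $S'$ conflict at $u$ qubits, then $|\langle S\rangle_\psi\langle S'\rangle_\psi|\le2^{-u}$ for every product state $\psi$. The graph of $\ket G$ has an edge, and the generators at its endpoints conflict. For distinct $j,j',j''$, the vectors $g_j+g_{j'}$ and $g_j+g_{j''}$ are independent and uniform. The corresponding operators thus have a conflict in each cell independently, with probability at least $q_0^{-2}$. For large $C_1$,
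\begin{equation}
\E\,2^{-u}\le\big(1-\tfrac12q_0^{-2}\big)^{2b/b_0}\le J^{-6}.
\end{equation}
By Markov's inequality, $2^{-u}\le J^{-2}$ for all triples, except with probability $1/J$. On this event, for every product state, each row of the Gram matrix $\langle S_{g_j}S_{g_{j'}}\rangle_\psi$ has at most one off-diagonal entry of modulus above $1/J$. Its absolute row sums are at most $3$, and so is its norm. The three failure probabilities sum to less than one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:terms}(ii)]
The size bound is immediate, and (B) with $\kappa=J$ is the Cauchy--Schwarz inequality. For (A), write $F$ as a combination of at most $\ell$ distinct characters with nonzero coefficients. Choose a set $I$ of fewer than $\ell$ coordinates on which the first of these characters differs from each of the others. Then $F$ has a nonzero Fourier coefficient on every subcube $g_0+\F^I$. As $F$ is integer valued, every $g_0$ is at distance less than $\ell$ from a point where $|F|\ge1$.

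In each half of the coordinates, fix $\lfloor b/2\ell\rfloor$ disjoint groups of size $2\ell$. Let $g_0$ range over the indicators of one group from each half. These vectors have weight $4\ell$ and pairwise distance at least $4\ell$. The nearby points found above are therefore distinct and lie in $\Gamma$. There are $\lfloor b/2\ell\rfloor^2\ge6\ell b$ of them.
\end{proof}

\section{Proof of Theorem \ref{thm:long}}\label{app:long}

We express a collision probability as the trace of a product of matrices. Some of these depend only on the state and basis, and the others only on $\theta$ and $t$.

Fix a product state and a product basis. Let $\eta=q^{-\gamma}$. For a block with input $\ket\psi$ and outcomes $\ket y$, define
\begin{equation}
a_y(z)=\langle y|\bar z\rangle\langle\bar z|\psi\rangle,\qquad\nu(y)=\sum_z|a_y(z)|^2,\qquad\mu(y)=(1-\eta)\nu(y)+\frac\eta q .
\end{equation}
Both $\nu$ and $\mu$ are probability distributions. The distribution in the theorem is the product of the $\mu$ over all blocks. For link $x$, let
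\begin{equation}
w_x(z,z')=\exp\Big(-it\sum_{g\in\Gamma}\theta_{x,g}(-1)^{g\cdot(z,z')}\Big).
\end{equation}
The amplitude of the outcome $(y_x)_x$ is $\sum_{(z_x)}\prod_xa_{y_x}(z_x)\,w_x(z_x,z_{x+1})$, where $a_{y_x}$ refers to block $x$.

A \emph{tuple} is an element $s=(z_1,z_2,z_3,z_4)$ of $(\F^b)^4$. We identify functions of a tuple with diagonal $q^4\times q^4$ matrices. Write $a_y^{(4)}(s)=a_y(z_1)\overline{a_y(z_2)}a_y(z_3)\overline{a_y(z_4)}$. For block $x$ and link $x$, set
\begin{align}
M_x(s)&=q^2\sum_y\frac{a_y^{(4)}(s)}{\mu(y)},\\
T_x(s,s')&=q^{-2}\,w_x(z_1,z_1')\,\overline{w_x(z_2,z_2')}\,w_x(z_3,z_3')\,\overline{w_x(z_4,z_4')}.
\end{align}
Jensen's inequality and an expansion of the fourth power of the amplitude give
\begin{equation}\label{eq:trace}
\KL(p_\theta\|\mu)\le\log\sum_y\frac{p_\theta(y)^2}{\mu(y)}=\log\Tr\prod_{x=1}^LM_xT_x .
\end{equation}

\subsection{A finite family that dominates every product experiment}

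The \emph{line norm} of a function of a tuple is the largest Euclidean norm obtained by fixing three arguments and varying the fourth. It bounds the supremum norm, and it is multiplicative under tensor products over cells.

\begin{lemma}[Envelopes]\label{lem:env}
There is a set $\cM$ of at most $q^{C_0}$ nonnegative functions, each of line norm at most one, with the following property. For every product state and product basis, $|M_x|$ is pointwise at most $q^{7\gamma}$ times a convex combination of elements of $\cM$.
\end{lemma}
\begin{proof}
The functions $a_y$ and $\nu$ factor over cells, but $\mu$ does not. We restore the product structure with the Mellin inversion formula
\begin{equation}
\frac1{1+u}=\int_{-\infty}^\infty\frac{u^{-\zeta}}{2\sin\pi\zeta}\,d\omega,\qquad\zeta=\gamma+i\omega,\quad u>0 .
\end{equation}
Outcomes with $\nu(y)=0$ have $a_y=0$ and are omitted. Taking $u=(1-\eta)q\nu(y)/\eta$ and using $\eta\le1/2$, we obtain
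\begin{equation}\label{eq:mellin}
|M_x|\le\frac1\eta\int_{-\infty}^\infty\frac{|M^\zeta|}{2|\sin\pi\zeta|}\,d\omega,\qquad M^\zeta=q^3\sum_y(q\nu(y))^{-\zeta}a_y^{(4)} .
\end{equation}
The function $M^\zeta$ is a tensor product of functions of the same form on the cells, with $q_0$ in place of $q$.

Consider one cell. Lemma~\ref{lem:flat} gives $|a_y(z)|^2\le q_0^{2\gamma-2}$ and $\sum_y|a_y(z)|^2=|\langle\bar z|\psi\rangle|^2\le q_0^{\gamma-1}$. Since also $|a_y(z)|^2\le\nu(y)$,
\begin{equation}\label{eq:interp}
(q_0\nu(y))^{-\gamma}|a_y(z)|^2\le q_0^{-\gamma}|a_y(z)|^{2(1-\gamma)}\le q_0^{3\gamma-2}.
\end{equation}
Fix $z_1,z_2,z_3$ and put $c_y=(q_0\nu(y))^{-\zeta}a_y(z_1)\overline{a_y(z_2)}a_y(z_3)$. Applying \eqref{eq:interp} to $z_2$ and $z_3$ gives $\sum_y|c_y|^2\le q_0^{7\gamma-5}$. The cell function equals $q_0^3\langle\psi|\bar z_4\rangle\sum_yc_y\langle\bar z_4|y\rangle$. Both bases are orthonormal, so its squared norm in $z_4$ is at most
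\begin{equation}
q_0^6\cdot q_0^{\gamma-1}\cdot q_0^{7\gamma-5}=q_0^{8\gamma}.
\end{equation}
The other three directions are treated identically. The line norm on a cell is thus at most $q_0^{4\gamma}$.

Divide the modulus of the cell function by $q_0^{5\gamma}\ge2q_0^{4\gamma}$, and round each value up to a multiple of $1/q_0$. The result has line norm at most $1/2+q_0^{-1/2}\le1$. There are at most $(q_0+1)^{q_0^4}\le q_0^{C_0}$ functions with values in $\{0,1/q_0,\ldots,1\}$ and line norm at most one. Let $\cM$ consist of their tensor products. Then $|M^\zeta|\le q^{5\gamma}A$ for some $A\in\cM$ depending on $\zeta$. The integral of $1/(2|\sin\pi\zeta|)$ is a finite constant, which is at most $q^\gamma$. Equation~\eqref{eq:mellin} completes the proof.
\end{proof}

Define $\norm X_\cM=\max_{A,A'\in\cM}\|A^{1/2}XA'^{1/2}\|$, which is at most $\norm X$. The quantity
\begin{equation}
\|A^{1/2}XA'^{1/2}\|^2=\|A'^{1/2}X^\dagger AXA'^{1/2}\|
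\end{equation}
is monotone, homogeneous and convex in $A\ge0$, and likewise in $A'$. Lemma~\ref{lem:env} therefore gives, for every product experiment,
\begin{equation}\label{eq:dominate}
\big\||M_x|^{1/2}X|M_{x+1}|^{1/2}\big\|\le q^{7\gamma}\norm X_\cM .
\end{equation}

\subsection{Most links are close to rank two}

Let $\Sigma_1$ be the set of tuples $(z,z,z',z')$, and let $\Sigma_2$ be the set of tuples $(z,z',z',z)$ with $z\ne z'$. These sets are disjoint. Let $\Sigma_0\subset\Sigma_1$ be the set of constant tuples. Let $U$ be the $q^4\times2$ matrix whose columns are the indicators of $\Sigma_1$ and $\Sigma_2$ divided by $q$. Then $\norm U\le1$. Define
\begin{equation}
\Delta_x=T_x-UU^\dagger .
\end{equation}

Call a monomial in the entries of $w_x$ and their conjugates \emph{balanced} if each entry occurs equally often with and without conjugation. The monomial in $T_x(s,s')$ is balanced exactly when $(s,s')$ lies in $\Sigma_1^2$ or in $(\Sigma_0\cup\Sigma_2)^2$, and then $T_x(s,s')=q^{-2}$. Hence
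\begin{equation}\label{eq:split}
\Delta_x=\Delta^0+\Delta_x'.
\end{equation}
Here $\Delta'_x$ is $T_x$ with its balanced entries replaced by zero. The matrix $\Delta^0$ equals $q^{-2}$ on $(\Sigma_0\times\Sigma_2)\cup(\Sigma_2\times\Sigma_0)$ and vanishes elsewhere, so $\|\Delta^0\|\le q^{-1/2}$. All entries of $\Delta_x$ have modulus at most $q^{-2}$, so $\norm{\Delta_x}\le q^2$.

\begin{lemma}[One link]\label{lem:link}
For each fixed $t\ge t_0$, we have $\Pr_\theta\big[\|\Delta_x'\|_\cM>q^{-1/64}\big]\le1/q$.
\end{lemma}
\begin{proof}
We use the trace method. Fix $A,A'\in\cM$ and let $X=A^{1/2}\Delta'_xA'^{1/2}$. With $s_{m+1}=s_1$,
\begin{equation}\label{eq:moment}
\Tr\big[(XX^\dagger)^m\big]=\sum_{s_1,s'_1,\ldots,s_m,s'_m}\ \prod_{j=1}^mA(s_j)A'(s'_j)\,\Delta'_x(s_j,s_j')\,\overline{\Delta'_x(s_{j+1},s_j')}.
\end{equation}
The $2m$ tuples sit on a cycle with $2m$ \emph{steps}, one for each factor of $\Delta'_x$. We regard tuples at different places on the cycle as different, even if their values agree. A nonzero summand is $q^{-4m}\prod_jA(s_j)A'(s'_j)$ times a monomial of degree $\ell=8m$, and none of its individual steps is balanced.

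\emph{Unbalanced monomials.} The expectation of a monomial is $\prod_{g\in\Gamma}\operatorname{sinc}(tF(g))$, where $\operatorname{sinc}u=(\sin u)/u$ and $F$ has the form in Definition~\ref{def:adm}. Characters are linearly independent, so $F\ne0$ if the monomial is unbalanced. We have $|\operatorname{sinc}u|\le\exp(-\min\{1,u^2\}/6)$. By (A), the expectation has modulus at most $e^{-\ell b}\le q^{-8m}$. There are $q^{8m}$ summands, so the unbalanced ones contribute at most $q^{-4m}$.

\emph{Balanced monomials.} Call the distinct values that occur in $s_1,\ldots,s_m$ \emph{row labels}, and those in $s'_1,\ldots,s'_m$ \emph{column labels}. Fix the pattern of equalities among row positions and among column positions. There are at most $\ell^\ell$ patterns. The pattern determines whether the monomial and each of its steps are balanced. Let $v$ be the number of row labels plus the number of column labels. We bound $v$ in two ways.

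First, view the entries of $w_x$ in the monomial as edges of a bipartite graph on the labels. Balance implies that there are at most $4m$ distinct edges. Each of the four positions in a tuple traces out a closed walk, so the graph has at most four components. Thus
\begin{equation}\label{eq:v1}
v\le4m+4 .
\end{equation}

Second, call a tuple \emph{shared} if one of its labels also occurs in another tuple. Every step is unbalanced while the whole monomial is balanced. So every step contains an entry of $w_x$ that also occurs in another step. Two different steps have at most one tuple in common, so each step has a shared endpoint. It follows that at least $m$ of the $2m$ tuples are shared.

Now select tuples one at a time. A tuple may be selected if it contains a label that occupies exactly one of its four positions and occurs in no previously selected tuple. Call one such label its \emph{pivot}. Suppose that the process stops after $\rho$ selections. The selected tuples contain at most $4\rho$ labels. Every remaining label occupies at least two positions in each tuple containing it.

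Split a unit charge for each remaining label equally among the tuples containing it. Every tuple receives at most $2$. A shared tuple receives at most $3/2$, because if it contains two remaining labels then they are its only labels, and one of them occurs elsewhere. Therefore
\begin{equation}\label{eq:v2}
v\le4\rho+\tfrac72m .
\end{equation}

We next sum $\prod_jA(s_j)A'(s'_j)$ over the values of the labels. Drop the requirement that the values be distinct, and bound the factors of unselected tuples by one. Sum over the pivots in reverse order of selection. At its turn, a pivot occurs in only one surviving factor, and in only one position of it. That factor has line norm at most one, so the sum is at most $\sqrt q$. Each of the other $v-\rho$ labels contributes $q$. The total is at most $q^{v-\rho/2}$. By \eqref{eq:v2} and then \eqref{eq:v1},
\begin{equation}
v-\frac\rho2\le\frac78v+\frac7{16}m\le4m-\frac m{16}+\frac72 .
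\end{equation}

Combining the two kinds of monomials gives
\begin{equation}
\E\Tr\big[(XX^\dagger)^m\big]\le\ell^\ell q^{7/2-m/16}+q^{-4m}\le q^{4-m/16}.
\end{equation}
By Markov's inequality, $\Pr[\norm X>q^{-1/64}]\le q^{4-m/32}$. A union bound over $A,A'$ gives $q^{2C_0+4-m/32}=1/q$.
\end{proof}

Call link $x$ \emph{bad at time $t$} if $\norm{\Delta_x}_\cM>q^{-15\gamma}$. This notion does not refer to the state or the basis. Let $N_{\rm bad}(\theta)$ be the largest number of links that are bad at a common time $t\in[t_0,\tm]$.

\begin{lemma}[All times]\label{lem:times}
$\E_\theta N_{\rm bad}\le3L/q$.
\end{lemma}
\begin{proof}
Cover $[t_0,\tm]$ by a grid of spacing $q^{-5}$ with at most $2\tm q^5$ points. Changing $t$ by at most $q^{-5}$ changes each entry of $T_x$ by at most $4Jq^{-7}$. It therefore changes $T_x$ by at most $4q^{-2}$ in norm. For large $q$,
\begin{equation}
q^{-1/64}+q^{-1/2}+4q^{-2}\le q^{-15\gamma}.
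\end{equation}
By \eqref{eq:split}, a link that is bad at time $t$ has $\|\Delta'_x\|_\cM>q^{-1/64}$ at the nearest grid point.

Let $Y_j$ count such links at grid point $j$. Different links have independent coefficients, so Lemma~\ref{lem:link} gives $\E e^{Y_j}\le e^{2L/q}$. By Jensen's inequality and \eqref{eq:L},
\begin{equation*}
\E\max_jY_j\le\log\sum_j\E e^{Y_j}\le\log(2\tm q^5)+2L/q\le3L/q.\qedhere
\end{equation*}
\end{proof}

\subsection{Contracting the ring}

\begin{lemma}\label{lem:ring}
For every $\theta$, every product state and basis, and every $t\in[t_0,\tm]$,
\begin{equation}
\KL(p_\theta\|\mu)\le3q^{-\gamma}L+\big(4+3N_{\rm bad}(\theta)\big)\log q .
\end{equation}
\end{lemma}
\begin{proof}
Since $M_x$ is diagonal and $\Sigma_1\cap\Sigma_2=\varnothing$, the $2\times2$ matrix $U^\dagger M_xU$ is diagonal. Its entries are
\begin{equation}
\sum_y\frac{\nu(y)^2}{\mu(y)}\qquad\text{and}\qquad\sum_y\frac{\nu(y)^2-\sum_z|a_y(z)|^4}{\mu(y)} .
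\end{equation}
Both lie in $[0,(1-\eta)^{-1}]$. Write $M_x=N_x\Phi_xN_x$, with $N_x=|M_x|^{1/2}$ and $\Phi_x$ a diagonal unitary. Lemma~\ref{lem:env} gives $\norm{N_x}^2\le q^{7\gamma}$.

Substitute $T_x=UU^\dagger+\Delta_x$ in \eqref{eq:trace}, and expand according to the set $B$ of links that take $\Delta_x$. The term with $B=\varnothing$ has modulus at most $2(1-\eta)^{-L}$. For $B\ne\varnothing$, group the factors $N_x\Delta_xN_{x+1}$ for $x\in B$. Let $x'$ be the next element of $B$ after $x$ around the ring, with $x'=x+L$ if $|B|=1$. The matrix between their two groups is $\Phi_{x+1}$ if $x'=x+1$. Otherwise it is
\begin{equation}
\Phi_{x+1}N_{x+1}U\Big(\prod_{x+1<j<x'}U^\dagger M_jU\Big)U^\dagger N_{x'}\Phi_{x'} .
\end{equation}
In both cases its norm is at most $q^{7\gamma}(1-\eta)^{-(x'-x)}$. We bound each group by \eqref{eq:dominate}, and bound a trace by $q^4$ times the norm. Summing over $B$ gives
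\begin{equation}
\Tr\prod_xM_xT_x\le q^4(1-\eta)^{-L}\prod_x\big(1+q^{14\gamma}\norm{\Delta_x}_\cM\big).
\end{equation}
A bad link contributes a factor at most $q^3$, and any other link at most $1+q^{-\gamma}$. Take logarithms and use $-\log(1-\eta)\le2q^{-\gamma}$.
\end{proof}

By Lemmas~\ref{lem:times} and~\ref{lem:ring}, the expected supremum in Theorem~\ref{thm:long} is at most $3q^{-\gamma}L+(4+9L/q)\log q$. By \eqref{eq:L}, this is at most $4q^{-\gamma}L$ for large $q$. \qed

\section{Proofs of Lemmas \ref{lem:short} and \ref{lem:balance}}\label{app:short}

Write $\varphi=\kappa Jt_0^2\sigma^2$.

\begin{proof}[Proof of Lemma~\ref{lem:short}]
We may assume $u=t/t_0>0$. Let $\theta^0$ be the center of the cube, and let $h=\theta-\theta^0$. By commutativity, $e^{-itH(\theta)}=e^{-itH(\theta^0)}e^{-itH(h)}$. The first factor is a fixed unitary. Holevo's bound and subadditivity of entropy give
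\begin{equation}
I(\theta;y)\le\sum_xS(\rho_x),
\end{equation}
where $\rho_x$ is the reduced state of $e^{-itH(h)}\ket\psi$ on block $x$, averaged over $h$.

Let $H_x$ be the part of $H(h)$ on the two links that meet block $x$. The other terms commute with $H_x$ and act on other blocks, so they do not affect $\rho_x$. Property (B) gives $\|H_x\ket\psi\|\le2\sqrt{\kappa J}\,\sigma/2$. Let $\Pi$ project onto the input state of block $x$. Then
\begin{equation}
1-\Tr(\Pi\rho_x)\le\E_h\big\|(e^{-itH_x}-1)\ket\psi\big\|^2\le u^2\varphi .
\end{equation}
Set $\alpha=u/q$ and $\omega=(1-\alpha)\Pi+(\alpha/q)(1-\Pi)$. Since $\Tr\omega\le1$,
\begin{equation}
S(\rho_x)\le-\Tr(\rho_x\log\omega)\le2\alpha+u^2\varphi\log(q^2/u)\le u\,(2/q+2b\varphi).
\end{equation}
The last step uses $u\log(1/u)\le1/e$ and $2\log q+1/e\le2b$. Summing over blocks proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
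Let $\theta$ be uniform. Partition $[-1,1]^r$ into cubes of side $\sigma$, and let $\theta^0$ be the center of the cube containing $\theta$. Let $\mathcal R$ be the private randomness of the protocol. By the chain rule,
\begin{equation}
\mathcal I:=I(\theta;y_1,y_2,\ldots\mid\theta^0,\mathcal R)=\sum_iI(\theta;y_i\mid\theta^0,\mathcal R,y_{<i}).
\end{equation}
The conditioning fixes query $i$. If $t_i\le t_0$, Lemma~\ref{lem:short} applies to the posterior distribution of $\theta$. Such queries contribute at most $WL(2/q+2b\varphi)$ in total.

If $t_i>t_0$, the mutual information is at most the posterior mean of $\KL(p_\theta\|\mu)$, because $\mu$ is fixed by the conditioning. This divergence is at most the supremum in Theorem~\ref{thm:long}, which depends on $\theta$ alone. Every run has at most $W$ such queries, so they contribute at most $4Wq^{-\gamma}L$. Hence
\begin{equation}\label{eq:upperI}
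\mathcal I\le WL\,(5q^{-\gamma}+2b\varphi).
\end{equation}

For the other direction we use Fano's argument. If the outcomes were independent of $\theta$ given $(\theta^0,\mathcal R)$, the estimate would be correct with probability at most $(2\epsilon/\sigma)^r$. It is in fact correct with probability at least $2/3$. Data processing for this event gives
\begin{equation}
\mathcal I\ge\tfrac23\,r\log(\sigma/2\epsilon)-\log2\ge\tfrac12JL\log(\sigma/2\epsilon),
\end{equation}
since $r=JL\ge6$ and $\sigma\ge4\epsilon$. Comparison with \eqref{eq:upperI} proves \eqref{eq:balance}. The last sentence of the lemma follows from the definition of $W$.
\end{proof}

\end{document}
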